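# Minimax-Optimal Location Estimation by Double Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ samples from an unknown translate of a known density, how well can the translation be estimated? Gupta, Lee, Price and Valiant (NeurIPS 2023) answered this for finite $n$ with two estimators: a point estimator with minimax error at a given confidence, and a confidence interval with minimax expected loss of width. We give a short, self-contained proof of both results. We write down one nonnegative function of two variables. Its integral in one variable is the coverage probability of an estimator, and its integral in the other is the expected posterior mass of the estimator's output. Integrating it over a rectangle compares the two quantities, and each optimality theorem then takes a few lines. The proof does not condition on the shape of the sample, truncate the loss, or reduce to equivariant competitors.

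## 1 Introduction

In location estimation, a probability density $f$ on $\mathbb R$ is known, and we observe $X=(X_1,\dots,X_n)$ with independent coordinates of density $f(\cdot-\mu)$. Only the shift $\mu$ has to be learned. We write $\Pr_\mu$ and $\mathbb E_\mu$ for probability and expectation under this shift, including any internal randomness of the estimators. Throughout, $f$ and $n$ are arbitrary.

Gupta, Lee, Price and Valiant [GLPV23] build their estimators from the normalized likelihood

$$p_x(\theta)=\frac{l_x(\theta)}{m(x)},\qquad\text{where}\quad l_x(\theta)=\prod_{i=1}^n f(x_i-\theta),\quad m(x)=\int_{\mathbb R} l_x(\theta)\,d\theta .$$

This is the formal posterior under a flat prior, so we call $p_x(I)=\int_I p_x$ the *posterior mass* of an interval $I$. Their point estimator is the midpoint of the heaviest interval of a given width. Their interval estimator trades posterior mass against loss of width at a fixed exchange rate.

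If estimators were judged by posterior mass, both constructions would be optimal by definition. They are instead judged by coverage of the true parameter, and a competitor may treat different parts of the real line differently. The difficulty lies in passing from one criterion to the other, and this note does so directly.

### 1.1 Results and techniques

Theorems 1.1–1.3 below are the three main results of [GLPV23], with the same numbering. Competing estimators may be randomized and need not be equivariant.

**Point estimation.** For $\delta^*\in(0,1)$, the *error* of an estimator $\hat\mu$ is

$$\inf\Big\{\epsilon>0 \;\Big|\; \Pr_\mu(|\hat\mu-\mu|\le\epsilon)\ge 1-\delta^*\text{ for all }\mu\Big\}.$$

**Theorem 1.1.** *For every $\kappa\ge0$, the error of Algorithm 2 is at most $1+\kappa$ times the error of any other estimator.*

The original statement has $\kappa>0$, and the case $\kappa=0$ comes at no extra cost. The theorem follows from its counterpart at fixed accuracy.

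**Theorem 1.2.** *For every $\epsilon>0$, Algorithm 1 minimizes $\sup_\mu\Pr_\mu(|\hat\mu-\mu|>\epsilon)$ over all estimators $\hat\mu$.*

**Confidence-interval estimation.** Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing and let $\delta^*\in(0,1]$. An interval estimator $C$ is *valid* if $\Pr_\mu(\mu\in C)\ge1-\delta^*$ for all $\mu$. Its *mean loss* is $\sup_\mu\mathbb E_\mu L(|C|)$, where $|C|$ is the width.

**Theorem 1.3.** *The estimator defined by Algorithm 3 is valid, and no valid estimator has smaller mean loss.*

We prove this for every $L$ for which the algorithm defines an estimator. We also show that it always does when $L$ is left-continuous, including the attainment of minima that [GLPV23] leaves implicit. For other $L$ the algorithm can be undefined, and Appendix B determines the minimax value in that case as well.

**The technique.** All three theorems come from Lemma 3.2. It says that every interval estimator satisfies

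$$\inf_\theta\Pr_\theta(\theta\in C)\le\sup_\mu\mathbb E_\mu\,p_X(C),$$

and that equivariant estimators satisfy it with equality. The loss does not appear in this inequality, so unbounded losses need no special treatment.

For comparison, [GLPV23] proves Theorem 1.2 by analyzing a limit of Bayes estimators, and proves Theorem 1.3 by a separate argument in three stages:

1. Find the best equivariant estimator by conditioning on the sample modulo shifts (their Theorem 4.3).
2. Simulate an arbitrary estimator by an equivariant one, using a truncation, a random shift around the sample median, and a coupling (their Proposition 4.5).
3. Remove the simulation error with a supporting hyperplane (their Theorem 4.6).

Lemma 3.2 replaces the Bayes limit and all three stages. Its proof uses only Tonelli's theorem and bounded convergence.

## 2 Related work

Estimation from the normalized likelihood goes back to Pitman [Pit39], as does the equality of coverage and posterior mass for equivariant intervals.

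There are two classical routes from equivariant optimality to minimaxity. Girshick and Savage [GS51] use uniform priors on growing intervals. The textbook version for general losses [Fer67, Section 4.7] conditions on the differences $X_i-X_1$ and needs control of truncated risks. The Hunt–Stein route, developed by Kiefer [Kie57], averages a competitor into an equivariant procedure, and stage 2 above is of this kind. Our proof keeps the feature these routes share, namely that a long interval has a negligible boundary, and drops the rest. Some such property is needed: an example of Schulman in [AGL+10] shows that equivariant estimators can be suboptimal on a tree.

The closest predecessors of the theorems themselves are Valand [Val68] and Zehnwirth [Zeh75], who study invariant and minimax interval estimation of a location parameter. Abrams et al. [AGL+10] study the criterion of Theorem 1.2 and prove the optimality of equivariant estimators for several families. Evans, Hansen and Stark [EHS05] use duality to find minimax confidence sets for restricted parameters.

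The statement of Lemma 3.2 should not be regarded as new. Its inequality is an instance of the coherence of the flat-prior posterior in translation models, due to Heath and Sudderth [HS78; HS89]; see also Stone [Sto70]. The kernel in our proof is Eaton's symmetric kernel [Eat92] with the coverage indicator inserted. Summing it in two ways is the mass-transport idea familiar from percolation [BLPS99], and the multiplier step in Section 5.1 is the usual Neyman–Pearson comparison. Our contribution is to obtain both halves of the lemma from one kernel, and to deduce the theorems of [GLPV23] from the lemma directly.

## 3 Coverage and posterior mass

We take $f$ to be Borel and finite everywhere, and write $x+t=(x_1+t,\dots,x_n+t)$. Then $l_{x+t}(\theta+t)=l_x(\theta)$ and $m(x+t)=m(x)$. The following routine fact is checked in Appendix A.

**Fact 3.1.** *The shift-invariant set $\Omega=\{x: 0<m(x)<\infty\}$ has probability $1$ under every $\mu$.*

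From now on all samples lie in $\Omega$. Thus $p_x$ is a probability density and $p_{x+t}(\theta+t)=p_x(\theta)$. In particular, the tail

$$\tau(s)=\mathbb E_\theta\big[1-p_X([\theta-s,\theta+s])\big]$$

does not depend on $\theta$. By bounded convergence, $\tau(s)\to0$ as $s\to\infty$.

An *interval* means either $[a,b]$ with $a\le b$, or $\mathbb R$. An *interval estimator* is a measurable interval-valued function $C=C(X,U)$ of the sample and an independent random seed $U$. It is *equivariant* if $C(x+t,U)$ and $C(x,U)+t$ have the same law for all $x$ and $t$.

**Lemma 3.2.** *Let $C$ be an interval estimator.*

*(a) We have $\inf_\theta\Pr_\theta(\theta\in C)\le\sup_\mu\mathbb E_\mu\,p_X(C)$.*

*(b) If $C$ is equivariant, then $\Pr_\theta(\theta\in C)=\mathbb E_\mu\,p_X(C)$ for all $\theta$ and $\mu$.*

*Proof.* Define

$$K(\mu,\theta)=\int_\Omega\frac{l_x(\mu)\,l_x(\theta)}{m(x)}\,\Pr\big(\theta\in C(x,U)\big)\,dx .$$

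The fraction equals both $l_x(\theta)p_x(\mu)$ and $l_x(\mu)p_x(\theta)$. Hence Tonelli's theorem gives

$$\int K(\mu,\theta)\,d\mu=\Pr_\theta(\theta\in C),\qquad\int K(\mu,\theta)\,d\theta=\mathbb E_\mu\,p_X(C). \tag{1}$$

(a) Call the infimum $\alpha$ and the supremum $\beta$. Bounding the probability inside $K$ by $1$ shows that the range $|\mu-\theta|>s$ contributes at most $\tau(s)$ to the first integral in (1). Integrating over a rectangle in the two orders therefore gives

$$T\big(\alpha-\tau(s)\big)\;\le\;\int_0^T\!\int_{-s}^{T+s}K(\mu,\theta)\,d\mu\,d\theta\;\le\;(T+2s)\,\beta .$$

Divide by $T$, let $T\to\infty$, and then let $s\to\infty$.

(b) If $C$ is equivariant, substituting $x+\mu$ for $x$ gives $K(\mu,\theta)=K(0,\theta-\mu)$. Both integrals in (1) then equal $\int K(0,u)\,du$. $\square$

## 4 Minimax-optimal point estimation

For $w\in[0,\infty]$, let $Q_x(w)$ be the supremum of $p_x(I)$ over intervals of width $w$. Note that $Q_{x+t}=Q_x$. Appendix A checks the following.

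**Fact 4.1.** *The function $Q_x$ is continuous and nondecreasing on $[0,\infty]$, with $Q_x(0)=0$ and $Q_x(\infty)=1$. The supremum is attained by an interval $I_x(w)$ that is measurable in $(x,w)$ and satisfies $I_{x+t}(w)=I_x(w)+t$.*

### 4.1 Optimal failure probability

**Algorithm 1** ($\mathcal A_\infty$ in [GLPV23]). *Given an accuracy $\epsilon>0$, return the midpoint of an interval of width $2\epsilon$ with the largest posterior mass. Break ties equivariantly, for example by taking $I_x(2\epsilon)$.*

*Proof of Theorem 1.2.* By Lemma 3.2(b), the failure probability of Algorithm 1 at every parameter is

$$\delta(\epsilon):=1-\mathbb E_0\,Q_X(2\epsilon).$$

For any estimator $\hat\mu$, Lemma 3.2(a) applied to $[\hat\mu-\epsilon,\hat\mu+\epsilon]$ gives

$$\inf_\theta\Pr_\theta(|\hat\mu-\theta|\le\epsilon)\le\sup_\mu\mathbb E_\mu\,Q_X(2\epsilon)=1-\delta(\epsilon).\qquad\square$$

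### 4.2 Optimal estimation error

**Algorithm 2** (Algorithm 2 in [GLPV23]). *Let $\epsilon^*=\inf\{\epsilon>0:\delta(\epsilon)\le\delta^*\}$. Run Algorithm 1 with accuracy $(1+\kappa)\epsilon^*$.*

*Proof of Theorem 1.1.* By Theorem 1.2, every estimator has error at least $\epsilon^*$. By Fact 4.1 and bounded convergence, $\delta(\epsilon)$ is continuous and nonincreasing, with limits $1$ at zero and $0$ at infinity. So $0<\epsilon^*<\infty$ and $\delta((1+\kappa)\epsilon^*)\le\delta(\epsilon^*)=\delta^*$. Thus Algorithm 2 has error at most $(1+\kappa)\epsilon^*$. $\square$

## 5 Minimax-optimal confidence intervals

Set $L(\infty)=\lim_{w\to\infty}L(w)$. For a multiplier $\lambda\in[0,\infty)$, the *cost* of an interval $I$ on the sample $x$ is

$$L(|I|)+\lambda\big(1-p_x(I)\big). \tag{2}$$

The cost of $\mathbb R$ is the limit of the costs of $[-s,s]$. So a minimizer among bounded intervals remains one when $\mathbb R$ is allowed, and $\mathbb R$ is never a minimizer when $L$ is unbounded.

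**Algorithm 3** (Algorithms 3 and 4 in [GLPV23]).

1. *Let $C_\ell^\lambda$ and $C_u^\lambda$ output minimizers of (2) with the largest and the smallest posterior mass, respectively, breaking any remaining ties equivariantly. Write $\delta_\ell(\lambda)$ and $\delta_u(\lambda)$ for their failure probabilities.*
2. *Choose $\lambda$ with $\delta_\ell(\lambda)\le\delta^*\le\delta_u(\lambda)$.*
3. *Choose between $C_\ell^\lambda$ and $C_u^\lambda$ by an independent coin, biased so that the failure probability is exactly $\delta^*$.*

The original is parametrized by an angle $\rho$, with $\lambda=\tan\rho$. The angle $\rho=\pi/2$ is never selected: its minimizers have posterior mass $1$, so by Lemma 3.2(b) they have failure probability $0<\delta^*$.

### 5.1 Optimality among all estimators

*Proof of Theorem 1.3.* Let $C^*$ be the output of Algorithm 3. It is equivariant with failure probability $\delta^*$. So it is valid, $R=\mathbb E_\mu L(|C^*|)$ does not depend on $\mu$, and Lemma 3.2(b) gives $\mathbb E_\mu\,p_X(C^*)=1-\delta^*$ for every $\mu$.

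Run any valid estimator $C$ on the same sample. Since $C^*$ minimizes (2),

$$L(|C|)\ge L(|C^*|)+\lambda\big(p_X(C)-p_X(C^*)\big).$$

Take expectations and then the supremum over $\mu$:

$$\sup_\mu\mathbb E_\mu L(|C|)\;\ge\;R+\lambda\Big(\sup_\mu\mathbb E_\mu\,p_X(C)-(1-\delta^*)\Big)\;\ge\;R .$$

The last inequality is Lemma 3.2(a). $\square$

### 5.2 Existence of the estimator

Optimality is now proved. It remains to check that the choices in Algorithm 3 can be made.

**Proposition 5.1.** *If $L$ is left-continuous, then Algorithm 3 is well defined for every $f$, $n$ and $\delta^*\in(0,1]$.*

*Proof. The minimizers.* The least cost of an interval of width $w$ is

$$g_{x,\lambda}(w)=L(w)+\lambda\big(1-Q_x(w)\big).$$

Since $L$ is nondecreasing and left-continuous, $g_{x,\lambda}$ is lower semicontinuous on the compact space $[0,\infty]$. Its minimizers thus form a nonempty compact set $W_x(\lambda)$, which is unchanged when $x$ is shifted. As $Q_x$ is nondecreasing, we may take

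$$C_\ell^\lambda=I_x(\max W_x(\lambda)),\qquad C_u^\lambda=I_x(\min W_x(\lambda)).$$

These estimators are equivariant and measurable (Appendix A). By Lemma 3.2(b),

$$\delta_\ell(\lambda)=1-\mathbb E_0\,Q_X(\max W_X(\lambda)),\qquad\delta_u(\lambda)=1-\mathbb E_0\,Q_X(\min W_X(\lambda)).$$

*The multiplier.* Comparing the expected costs of $C_\ell^\lambda$ and $[-s,s]$ under $\mu=0$ gives $\lambda\delta_\ell(\lambda)\le L(2s)+\lambda\tau(s)$. Choosing $s$ with $\tau(s)<\delta^*$ shows that $S=\{\lambda\ge0:\delta_\ell(\lambda)\le\delta^*\}$ contains all large $\lambda$. Let $\lambda^*=\inf S$.

Suppose $\lambda_j\to\lambda^*$. The width $\max W_x(\lambda_j)$ minimizes $g_{x,\lambda^*}$ to within $2|\lambda_j-\lambda^*|$. By lower semicontinuity, every limit point of these widths lies in $W_x(\lambda^*)$. Since $Q_x$ is continuous, monotone and bounded, Fatou's lemma gives

$$\delta_\ell(\lambda^*)\le\liminf_j\delta_\ell(\lambda_j)\le\limsup_j\delta_\ell(\lambda_j)\le\delta_u(\lambda^*).$$

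Taking $\lambda_j\in S$ yields $\delta_\ell(\lambda^*)\le\delta^*$. If $\lambda^*>0$, taking $\lambda_j<\lambda^*$ yields $\delta_u(\lambda^*)\ge\delta^*$. If $\lambda^*=0$, then $0\in W_x(0)$, so $\delta_u(0)=1\ge\delta^*$. Thus $\lambda^*$ satisfies Step 2. $\square$

## References

[AGL+10] A. Abrams, S. Ganzell, H. Landau, Z. Landau, J. Pommersheim and E. Zaslow. Optimal estimators for threshold-based quality measures. *J. Probab. Stat.*, Article 752750, 2010. arXiv:2507.08811.

[BLPS99] I. Benjamini, R. Lyons, Y. Peres and O. Schramm. Group-invariant percolation on graphs. *Geom. Funct. Anal.* 9:29–66, 1999.

[Eat92] M. L. Eaton. A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* 20:1147–1179, 1992.

[EHS05] S. N. Evans, B. B. Hansen and P. B. Stark. Minimax expected measure confidence sets for restricted location parameters. *Bernoulli* 11(4), 2005.

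[Fer67] T. S. Ferguson. *Mathematical Statistics: A Decision Theoretic Approach.* Academic Press, 1967.

[GLPV23] S. Gupta, J. C. H. Lee, E. Price and P. Valiant. Minimax-optimal location estimation. *Advances in Neural Information Processing Systems* 36, 2023.

[GS51] M. A. Girshick and L. J. Savage. Bayes and minimax estimates for quadratic loss functions. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 53–73, 1951.

[HS78] D. Heath and W. Sudderth. On finitely additive priors, coherence, and extended admissibility. *Ann. Statist.* 6:333–345, 1978.

[HS89] D. Heath and W. Sudderth. Coherent inference from improper priors and from finitely additive priors. *Ann. Statist.* 17:907–919, 1989.

[Kie57] J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28:573–601, 1957.

[Pit39] E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30:391–421, 1939.

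[Sto70] M. Stone. Necessary and sufficient condition for convergence in probability to invariant posterior distributions. *Ann. Math. Statist.* 41:1349–1353, 1970.

[Val68] R. S. Valand. Invariant interval estimation of a location parameter. *Ann. Math. Statist.* 39:193–199, 1968.

[Zeh75] B. Zehnwirth. Minimax interval estimators of location parameters. *Ann. Statist.* 3:451–456, 1975.

## A Deferred details from Sections 3–5

*Proof of Fact 3.1.* For each integer $k$, Tonelli's theorem gives

$$\int_{\{k\le x_1\le k+1\}}m(x)\,dx=\int_k^{k+1}\!\int_{\mathbb R}f(y-\theta)\,d\theta\,dy=1 .$$

So $m$ is finite almost everywhere. The set $N=\{m=0\}$ is shift-invariant, so $\Pr_\theta(N)$ is constant in $\theta$. This constant is zero because $\int\Pr_\theta(N)\,d\theta=\int_N m=0$. $\square$

*Proof of Fact 4.1.* The distribution function of $p_x$ is uniformly continuous and nondecreasing, with limits $0$ and $1$. This gives the claims about $Q_x$.

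For $0<w<\infty$, the function $a\mapsto p_x([a,a+w])$ is continuous, is somewhere positive, and vanishes at $\pm\infty$. It therefore has a leftmost maximizer $a_x(w)$. Put $I_x(w)=[a_x(w),a_x(w)+w]$, with $I_x(0)=\{x_1\}$ and $I_x(\infty)=\mathbb R$. These choices commute with shifts.

Finally, $a_x(w)\le t$ if and only if $\sup_{a\le t}p_x([a,a+w])=\sup_a p_x([a,a+w])$. Both suprema may be restricted to rational $a$, which proves joint measurability. $\square$

*Measurability in Proposition 5.1.* We have $\min W_x(\lambda)\le t$ if and only if $\inf_{[0,t]}g_{x,\lambda}=\inf_{[0,\infty]}g_{x,\lambda}$. Likewise, $\max W_x(\lambda)\ge t$ if and only if $\inf_{[t,\infty]}g_{x,\lambda}=\inf_{[0,\infty]}g_{x,\lambda}$. By left-continuity, each infimum may be restricted to the rationals in its range together with the left endpoint. Each is therefore measurable in $x$. $\square$

## B Losses that are not left-continuous

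This appendix is not used in the proofs above.

**The algorithm can be undefined.** Let $n=1$, let $f$ be uniform on $[0,1]$, and take $\delta^*=1/2$ and $L(w)=w^2+\mathbb 1[w\ge1/2]$. Then $Q_x(w)=\min(w,1)$.

For $\lambda<1$, the only minimizing width is $\lambda/2$, so every minimizer has posterior mass below $1/2$. For $\lambda\ge1$, the function $g_{x,\lambda}$ strictly decreases on $[0,1/2)$ and jumps upward at $1/2$, so any minimizer has width and posterior mass above $1/2$. By Lemma 3.2(b), no multiplier gives failure probability $1/2$.

**The minimax value is still determined.** For any nondecreasing $L$, define $L_-(0)=L(0)$ and $L_-(w)=\sup_{v<w}L(v)$ for $w>0$. This loss is left-continuous. Let $C^*$ be the estimator that Proposition 5.1 constructs for $L_-$, and let $R$ be its mean loss under $L_-$. Since $L\ge L_-$, Theorem 1.3 shows that every valid estimator has mean loss at least $R$ under $L$.

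Conversely, for $j\ge2$ let

$$C_j=I_X\big(\min\{j,\,(1-1/j)|C^*|\}\big).$$

Then $C_j$ is equivariant and $L(|C_j|)\le L_-(|C^*|)$. By Fact 4.1, Lemma 3.2(b) and bounded convergence, its failure probability tends to $\delta^*$.

Fix $s$ with $\tau(s)<\delta^*$. The estimator $I_X(2s)$ has finite loss and failure probability at most $\tau(s)$. Mixing it into $C_j$ with a suitable probability tending to $0$ therefore gives valid equivariant estimators whose mean losses tend to $R$. Hence $R$ is also the minimax value for $L$.
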